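\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Ryu's three-operator splitting method for nonconvex optimization without smoothness: an exact condition for descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alcantara and Atenas proved subsequential convergence of a modified Ryu splitting for the sum of two convex smooth functions and a closed function. We prove subsequential convergence of the unmodified method, with a constant stepsize, on a larger class in which all three terms may be nonconvex, nonsmooth and extended-valued. Smoothness is replaced by a Lipschitzian form of the subdifferential sum rule. This rule holds for sums of arbitrary convex functions of linear forms, and the admissible stepsize then does not depend on those functions. The rule is also necessary: it holds uniformly over translations of the terms if and only if the method has a continuous merit function for small stepsizes, uniformly over translations and smooth perturbations. For semialgebraic data and relaxation below $1/2$, it characterizes in the same sense the convergence of the residuals to zero.
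\end{abstract}

\section{Introduction}

Splitting methods minimize a sum of functions by treating one term at a time. The Douglas--Rachford method \cite{LM} does this for two terms, and the methods of Davis and Yin \cite{DY}, Ryu \cite{Ryu}, and Malitsky and Tam \cite{MT} do it for three. In convex optimization, the purely proximal schemes among these need no differentiability. Most of the nonconvex theory, in contrast, requires a Lipschitz gradient for every term but one \cite{LP,TP,BZ,AT}.

We study the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \varphi(x):=f_1(x)+f_2(x)+f_3(x).
\end{equation}
For a stepsize $\gamma>0$, a relaxation $\lambda\in(0,1)$ and a starting point $z^0=(z_1^0,z_2^0)$, Ryu's method is
\begin{equation}\label{ryu}
\left\{\begin{aligned}
x_1^k&=\prox_{\gamma f_1}(z_1^k),\\
x_2^k&=\prox_{\gamma f_2}(z_2^k+x_1^k),\\
x_3^k&\in\prox_{\gamma f_3}(x_1^k-z_1^k+x_2^k-z_2^k),\\
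z^{k+1}&=z^k+\lambda r^k,\qquad r^k:=(x_3^k-x_1^k,\ x_3^k-x_2^k).
\end{aligned}\right.
\end{equation}
Alcantara and Atenas \cite{AA} assume that $f_1,f_2$ are convex with Lipschitz gradients, that $f_3$ is proper and lower semicontinuous (lsc), and that a minimizer exists. They modify the second step by a parameter $\alpha<1$. For small $\gamma$ they prove that $r^k\to0$ and that cluster points of bounded sequences are critical \cite[Theorem~2]{AA}. Their analysis excludes \eqref{ryu}, which is the case $\alpha=1$.

Two recent papers allow several nonsmooth terms in other algorithms. Atenas and Solodov \cite{AS} treat Davis--Yin and primal-dual splitting for locally Lipschitz, Clarke regular functions, with stepsizes that tend to zero. Closest to our work, Lin, Yang, Chen and Ma \cite{LYCM} prove convergence of two-block ADMM with a fixed penalty under a subtransversality condition. That condition asks that the blocks can be brought into agreement by moving the points and \emph{each individual subgradient} by a multiple of the disagreement. It fails already for two copies of $|t|^{3/2}$ on $\R$. We show that for \eqref{ryu} only the \emph{sum} of the subgradients needs to be controlled.

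\begin{definition}[Lipschitzian sum rule]
Let $h_1,h_2,h_3$ be proper lsc convex functions on $\R^n$ whose sum $H$ is proper. They satisfy the \emph{sum rule} with constants $\mu>0$ and $\kappa\ge1$ if, whenever $g_i\in\partial h_i(y_i)$ for $i=1,2,3$,
\begin{equation}\label{SR}
\norm{y_3-\prox_{\mu H}\big(y_3+\mu(g_1+g_2+g_3)\big)}\le\kappa\,\norm{(y_3-y_1,\ y_3-y_2)}.
\end{equation}
\end{definition}

For $y_1=y_2=y_3$, this is the elementary inclusion $\partial h_1+\partial h_2+\partial h_3\subset\partial H$. The rule says that the inclusion degrades at most linearly when the three points differ.

\begin{assumption}[Blanket assumption]\label{A}
Write $x=(x',x'')\in\R^n\times\R^m=\R^d$, where $n$ or $m$ may be zero.
\begin{enumerate}[label=(\alph*)]
\item The terms have the form
\[
f_i(x)=h_i(x')+q_i(x)\quad(i=1,2),\qquad f_3(x)=h_3(x')+\psi(x'')+q_3(x).
\]
Each $h_i$ is proper, lsc and convex, each $q_i$ has an $L$-Lipschitz gradient with $L>0$, and $\psi$ is proper and lsc.
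\item The function $\varphi$ is proper and bounded below.
\item The functions $h_1,h_2,h_3$ satisfy the sum rule with constants $\mu,\kappa$.
\end{enumerate}
\end{assumption}

\begin{remark}[The two extreme cases]
For $n=0$, condition (c) is void, and Assumption~\ref{A} covers every problem allowed in \cite{AA}, without convexity of $f_1,f_2$. For $m=0$, condition (a) says only that the three terms are proper, lsc and weakly convex.
\end{remark}

Our results are the following.
\begin{itemize}
\item Under Assumption~\ref{A}, the conclusions of \cite[Theorem~2]{AA} hold for \eqref{ryu}, with a new envelope, for stepsizes of order $\min\{1/(\kappa^2L),\mu/\kappa\}$. We also obtain a rate, and convergence of bounded sequences for definable data (Theorem~\ref{T2}).
\item The sum rule holds when the $h_i$ are sums of arbitrary convex functions of linear forms, with $\kappa$ depending only on the forms (Corollary~\ref{Cridge}). For compact Lipschitz problems, a local version weaker than subtransversality is enough (Corollary~\ref{Clocal}).
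\item For a guarantee that is uniform over translations and smooth perturbations, the sum rule is necessary as well as sufficient (Theorem~\ref{T3}).
\end{itemize}

We borrow several ideas. The block $x''$ is handled by the envelope argument of \cite{LP,TP,AA}. Adding a squared residual to the merit function, in order to control residual increments, is a device used in \cite{LYCM}. Zhang and Luo \cite{ZL} combined a Lagrangian with a Moreau envelope and used an error bound of the same type as \eqref{SR}. Their setting is a smooth objective with linear and box constraints, and their algorithm has an additional, slowly moving proximal center.

Section~\ref{S2} collects background, and Section~\ref{S3} constructs the envelope. Descent and convergence are proved in Section~\ref{S4}. Section~\ref{S5} verifies the sum rule and gives examples, Section~\ref{S6} proves its necessity, and Section~\ref{S7} states what remains open.

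\section{Preliminaries and notation}\label{S2}

Norms are Euclidean, and $\mathbb B$ is the closed unit ball. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. We write $\hat\partial$ and $\partial$ for the regular and limiting subdifferentials \cite{RW}, and call $x$ \emph{critical} if $0\in\partial\varphi(x)$. The set $\prox_{\gamma f}(w)$ consists of the minimizers of $f+\norm{\cdot-w}^2/(2\gamma)$. We put
\[
q:=q_1+q_2+q_3,\qquad \varepsilon:=\gamma\max\{\kappa^2L,\ \kappa/\mu\}.
\]
The symbol $O(t)$ denotes a number or vector of norm at most an \emph{absolute} constant times $t$.

\emph{Definable} means definable in a fixed o-minimal structure on the real field \cite{vdD}. Semialgebraic functions are an example. A finite definable function is $C^2$ outside a closed null set. We need two further known facts.

\begin{lemma}[{Uniform Kurdyka--\L ojasiewicz inequality \cite{BDLS}, \cite[Lemma~6]{BST}}]\label{LKL}
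Let $F$ be proper, lsc and definable, and equal to $F^*\in\R$ on a compact set $\Omega$. There are $\eta>0$ and a continuous concave $\chi:[0,\eta)\to\R_+$, with $\chi(0)=0$ and a positive derivative on $(0,\eta)$, such that
\[
\chi'(F(\xi)-F^*)\,\dist(0,\partial F(\xi))\ge1
\]
whenever $\dist(\xi,\Omega)<\eta$ and $F^*<F(\xi)<F^*+\eta$.
\end{lemma}

\begin{lemma}[{Alexandrov's theorem \cite[Sections~6.3--6.4]{EG}, \cite[Theorems~13.2 and 13.51]{RW}}]\label{LAlex}
The distributional Hessian of a finite convex function $W$ is a Radon measure with positive semidefinite values. Let $\nabla^2W$ be the density of its absolutely continuous part. For almost every $\xi$, the function $W$ is differentiable at $\xi$ and
\[
\partial W(\xi+\delta)\subset\nabla W(\xi)+\nabla^2W(\xi)\delta+o(\norm\delta)\,\mathbb B .
\]
\end{lemma}

\begin{remark}[The proximal steps are well defined]\label{Rprox}
We always take $\gamma L\le1/8$. For $i=1,2$ the function $f_i+\frac L2\norm\cdot^2$ is convex, so $\prox_{\gamma f_i}$ is single-valued and $2$-Lipschitz. If $m=0$, the same holds for $f_3$, whether or not $\varphi$ is bounded below. In general, fixing $x'\in\dom H$ in Assumption~\ref{A}(b) shows that $\psi+\frac{3L}2\norm\cdot^2$ has an affine minorant. Hence so does $f_3+2L\norm\cdot^2$, and $\prox_{\gamma f_3}$ has nonempty values.
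\end{remark}

\section{An envelope for Ryu's method with nonsmooth terms}\label{S3}

Assumption~\ref{A} is in force in this section and the next. A \emph{step} is a point $z=(z_1,z_2)$ together with a choice of $x_1,x_2,x_3$ as in \eqref{ryu}. To a step we attach
\begin{gather*}
a:=x_3-x_1,\qquad b:=x_3-x_2,\qquad r:=(a,b),\\
u_1:=z_1-x_1,\qquad u_2:=z_2+x_1-x_2,\qquad u_3:=x_1-z_1+x_2-z_2-x_3,\\
g_i:=\gamma^{-1}u_i-\nabla q_i(x_i),\qquad s:=\textstyle\sum_ig_i,\qquad e:=\sum_i\nabla q_i(x_i),
\end{gather*}
and we write $r':=(a',b')$ and $r'':=(a'',b'')$. These definitions give
\begin{equation}\label{alg}
u_1=z_1-x_3+a,\qquad u_2=z_2-a+b,\qquad \textstyle\sum_iu_i=\gamma(s+e)=-a.
\end{equation}
The optimality conditions of the proximal problems give
\begin{equation}\label{opt}
g_i'\in\partial h_i(x_i')\quad(i=1,2,3),\qquad g_1''=g_2''=0.
\end{equation}
Comparing $x_3$ with $(x_3',y)$ in the third proximal problem and using the smoothness of $q_3$, we also get
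\begin{equation}\label{optpsi}
\psi(y)\ge\psi(x_3'')+\ip{s''}{y-x_3''}-\frac{1+\gamma L}{2\gamma}\norm{y-x_3''}^2\qquad(y\in\R^m).
\end{equation}
When two steps are compared, the second is marked by $+$, and $\Delta$ denotes the second value minus the first. We begin with the inequality behind the convex theory \cite{Ryu}.

\begin{lemma}\label{Lryu}
Any two steps satisfy
\[
\ip{\Delta z}{\Delta r}+\tfrac12\norm{\Delta r}^2\le-\textstyle\sum_i\ip{\Delta u_i}{\Delta x_i}.
\]
The same holds with every vector replaced by its first block.
\end{lemma}

\begin{proof}
By \eqref{alg}, in each block,
\begin{align*}
\textstyle\sum_i\ip{\Delta u_i}{\Delta x_i}
&=-\ip{\Delta a}{\Delta x_3}-\ip{\Delta u_1}{\Delta a}-\ip{\Delta u_2}{\Delta b}\\
&=-\ip{\Delta z}{\Delta r}-\tfrac12\norm{\Delta r}^2-\tfrac12\norm{\Delta a-\Delta b}^2.\qedhere
\end{align*}
\end{proof}

The point $x_3'$ need not belong to $\dom H$. We therefore use two substitutes for $H(x_3')$:
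\begin{align*}
\Lambda&:=\sum_{i=1}^3\big[h_i(x_i')+\ip{g_i'}{x_3'-x_i'}\big],\\
\Psi&:=\min_{y\in\R^n}\Big\{H(y)+\ip{s'}{x_3'-y}+\frac1{2\mu}\norm{y-x_3'}^2\Big\}.
\end{align*}
The first is the linearization on which the envelope of \cite{AA} is built. The second is attained at $p:=\prox_{\mu H}(x_3'+\mu s')$. With $\delta:=x_3'-p$, optimality of $p$ and the sum rule give
\begin{equation}\label{delta}
s'+\delta/\mu\in\partial H(p),\qquad\norm\delta\le\kappa\norm{r'}.
\end{equation}

\begin{proposition}\label{Ptwo}
We have $\Lambda\le\Psi$. Moreover, any two steps satisfy
\begin{align}
\Delta\Lambda&\ge\ip{s'}{\Delta x_3'}+\ip{\Delta g_1'}{(a^+)'}+\ip{\Delta g_2'}{(b^+)'},\label{dL}\\
\Delta\Psi&\le\ip{(s^+)'}{\Delta x_3'}+\kappa\norm r\,\norm{\Delta s'}+\tfrac\kappa\mu\norm{r^+}\,\norm{\Delta x_3'}.\label{dP}
\end{align}
\end{proposition}

\begin{proof}
We drop the primes and use only $g_i\in\partial h_i(x_i)$ and \eqref{delta}. Summing the subgradient inequalities gives $H(y)\ge\Lambda+\ip s{y-x_3}$ for all $y$, so $\Psi\ge\Lambda$. Inserting $h_i(x_i^+)\ge h_i(x_i)+\ip{g_i}{\Delta x_i}$ into $\Lambda^+$ gives \eqref{dL}.

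Next, $\Psi=H(p)+\ip s\delta+\norm\delta^2/(2\mu)$, and by \eqref{delta},
\[
H(p^+)-H(p)\le\ip{s^++\delta^+/\mu}{\Delta x_3-\Delta\delta}.
\]
Therefore
\[
\Delta\Psi\le\ip{s^+}{\Delta x_3}+\ip{\Delta s}{\delta}+\tfrac1\mu\ip{\delta^+}{\Delta x_3}-\tfrac1{2\mu}\norm{\Delta\delta}^2,
\]
and \eqref{dP} follows from \eqref{delta}.
\end{proof}

For a constant $K\ge2\kappa^2$, to be fixed in Theorem~\ref{T1}, the \emph{envelope} of a step is
\begin{equation}\label{V}
V:=2\Psi-\Lambda+\psi(x_3'')+q(x_3)+\frac1\gamma\Big(K\norm{r'}^2+U-\frac\lambda{48}\norm r^2\Big),
\end{equation}
where $U:=\frac12\norm{a''}^2+\frac14\norm{a''-b''}^2$. Without smoothness, $\Lambda$ can increase while the subgradients move and the points hardly do. Giving it a negative sign turns this motion into descent. The next result shows that $V$ still bounds the objective from above, at the nearby point
\[
\hat x:=(p,x_3'').
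\]

\begin{proposition}\label{Plow}
If $\varepsilon$ is below a suitable absolute constant, every step satisfies
\[
V\ge\varphi(\hat x),\qquad\norm{\hat x-x_3}\le\kappa\norm r .
\]
Moreover, $\hat s:=s+(\delta/\mu,0)$ satisfies $\hat s+\nabla q(\hat x)\in\hat\partial\varphi(\hat x)$ and $\norm{\hat s+\nabla q(\hat x)}\le2\norm r/\gamma$.
\end{proposition}

\begin{proof}
The bound on $\hat x-x_3$ is \eqref{delta}. It gives $\nabla q(\hat x)=e+O(\kappa L\norm r)$ and
\[
q(x_3)=q(\hat x)+\ip{e'}\delta+O(\kappa^2L\norm r^2).
\]
We have $2\Psi-\Lambda\ge\Psi\ge H(p)+\ip{s'}\delta$. By \eqref{alg}, $\gamma\ip{s'+e'}\delta\ge-\kappa\norm{r'}^2$. Since $U\ge\norm{r''}^2/12$,
\begin{align*}
\gamma\big(V-\varphi(\hat x)\big)&\ge(K-\kappa)\norm{r'}^2+\tfrac1{12}\norm{r''}^2-\big(\tfrac1{48}+O(\varepsilon)\big)\norm r^2\\
&\ge\big(\tfrac1{16}-O(\varepsilon)\big)\norm r^2\ge0 .
\end{align*}
The inclusion follows from \eqref{optpsi} and \eqref{delta}. Finally, $\gamma(\hat s+\nabla q(\hat x))=-a+O(\varepsilon\norm r)$.
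\end{proof}

\section{Convergence of Ryu's method under the sum rule}\label{S4}

\subsection{Sufficient decrease of the envelope}

Consider two consecutive steps, so that $\Delta z=\lambda r$, and put $R:=(\norm r^2+\norm{r^+}^2)^{1/2}$. Remark~\ref{Rprox} and $x_3=x_1+a$ give $\Delta x_i=O(R)$ for $i=1,2,3$. Hence \eqref{alg} yields
\begin{equation}\label{inc}
\begin{aligned}
\gamma\Delta g_1&=\lambda a-\Delta x_3+\Delta a+O(\gamma LR),\\
\gamma\Delta g_2&=\lambda b-\Delta a+\Delta b+O(\gamma LR),\\
\gamma\Delta s&=-\Delta a+O(\gamma LR).
\end{aligned}
\end{equation}
We estimate the two blocks separately.

\begin{lemma}\label{Lfirst}
There is an absolute constant $C\ge1$ such that
\begin{align}
\lambda\,\Delta\big(\norm{r'}^2\big)&\le-(1-\lambda)\norm{\Delta r'}^2+C\gamma LR^2,\label{res}\\
\gamma\Delta(2\Psi-\Lambda)+\gamma\ip{(e^+)'}{\Delta x_3'}&\le-\lambda\norm{r'}^2+C\kappa R\norm{\Delta r'}+C\varepsilon R^2.\label{first}
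\end{align}
\end{lemma}

\begin{proof}
All vectors in this proof are first blocks. Monotonicity of $\partial h_i$ gives $\ip{\Delta u_i}{\Delta x_i}\ge-O(\gamma LR^2)$. By Lemma~\ref{Lryu},
\[
2\lambda\ip r{\Delta r}\le-\norm{\Delta r}^2+O(\gamma LR^2).
\]
Adding $\lambda\norm{\Delta r}^2$ to both sides proves \eqref{res}.

Proposition~\ref{Ptwo} and the last line of \eqref{inc} give
\[
\gamma\Delta(2\Psi-\Lambda)\le\gamma\ip{s^++\Delta s}{\Delta x_3}-\gamma\ip{\Delta g_1}{a^+}-\gamma\ip{\Delta g_2}{b^+}+2\kappa R\norm{\Delta a}+O(\varepsilon R^2).
\]
By \eqref{alg} and \eqref{inc}, up to errors $O(R\norm{\Delta r}+\gamma LR^2)$,
\begin{align*}
\gamma\ip{s^++\Delta s}{\Delta x_3}&=-\ip{a^+}{\Delta x_3}-\gamma\ip{e^+}{\Delta x_3},\\
-\gamma\ip{\Delta g_1}{a^+}-\gamma\ip{\Delta g_2}{b^+}&=\ip{a^+}{\Delta x_3}-\lambda\norm r^2 .
\end{align*}
The terms $\ip{a^+}{\Delta x_3}$ cancel, which proves \eqref{first}.
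\end{proof}

\begin{lemma}\label{Lsecond}
We have
\[
\gamma\Delta\big(\psi(x_3'')\big)+\Delta U+\gamma\ip{(e^+)''}{\Delta x_3''}\le-\tfrac\lambda{12}\norm{r''}^2+O(\gamma LR^2).
\]
\end{lemma}

\begin{proof}
All vectors in this proof are second blocks. Put $v:=a-b$. Since $g_1=g_2=0$, \eqref{inc} gives
\[
a^+-\Delta x_3=(1-\lambda)a+O(\gamma LR),\qquad v^+=(1-\lambda)v+\lambda a+O(\gamma LR).
\]
Apply \eqref{optpsi} to the second step with $y=x_3$, and use $\gamma s^+=-a^+-\gamma e^+$. Up to errors $O(\gamma LR^2)$,
\[
\gamma\Delta\big(\psi(x_3)\big)+\gamma\ip{e^+}{\Delta x_3}+\tfrac12\norm{a^+}^2\le\tfrac12\norm{a^+-\Delta x_3}^2\le\tfrac{1-\lambda}2\norm a^2 .
\]
Up to the same errors, $\norm{v^+}^2\le(1-\lambda)\norm v^2+\lambda\norm a^2$. The left-hand side in the statement is thus at most $-\frac\lambda4(\norm a^2+\norm v^2)+O(\gamma LR^2)$. It remains to note that $\norm r^2\le3(\norm a^2+\norm v^2)$.
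\end{proof}

\begin{theorem}[Sufficient decrease]\label{T1}
There is an absolute constant $c>0$ with the following property. Suppose that Assumption~\ref{A} holds, $\lambda\in(0,1)$, and
\begin{equation}\label{step}
0<\gamma\le c\,\lambda^2(1-\lambda)\min\Big\{\frac1{\kappa^2L},\ \frac\mu\kappa\Big\}.
\end{equation}
Take $K:=24C^2\kappa^2/(1-\lambda)$ in \eqref{V}. Then Proposition~\ref{Plow} applies, and every sequence generated by \eqref{ryu} satisfies
\[
V^{k+1}\le V^k-\frac\lambda{24\gamma}\norm{r^k}^2\qquad(k\ge0).
\]
\end{theorem}

\begin{proof}
Condition \eqref{step} reads $\varepsilon\le c\lambda^2(1-\lambda)$, so Proposition~\ref{Plow} applies for small $c$. Smoothness gives
\[
\gamma\Delta\big(q(x_3)\big)-\gamma\ip{e^+}{\Delta x_3}=O(\gamma LR^2).
\]
Add this relation, \eqref{first}, Lemma~\ref{Lsecond}, and $K/\lambda$ times \eqref{res}. The terms containing $e^+$ cancel. By Young's inequality and the choice of $K$,
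\[
C\kappa R\norm{\Delta r'}\le\frac\lambda{96}R^2+\frac{K(1-\lambda)}\lambda\norm{\Delta r'}^2 .
\]
The remaining errors total $O\big(\varepsilon R^2/(\lambda(1-\lambda))\big)$, which is at most $\lambda R^2/96$ for small $c$. Hence
\[
\gamma\Delta V\le-\frac\lambda{12}\norm r^2+\frac\lambda{48}R^2-\frac\lambda{48}\big(\norm{r^+}^2-\norm r^2\big)=-\frac\lambda{24}\norm r^2.\qedhere
\]
\end{proof}

\subsection{Convergence properties}

\begin{theorem}[Convergence without smoothness]\label{T2}
Suppose that Assumption~\ref{A} holds, $\lambda\in(0,1)$, and $\gamma$ satisfies \eqref{step}. Every sequence generated by \eqref{ryu}, from any starting point, has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\sum_k\norm{r^k}^2<\infty$. In particular, $z^{k+1}-z^k$, $x_3^k-x_i^k$, $x_i^{k+1}-x_i^k$ and $\hat x^k-x_3^k$ tend to zero. For every $N\ge1$,
\[
\min_{k<N}\dist^2\big(0,\partial\varphi(\hat x^k)\big)\le\frac4{\gamma^2}\min_{k<N}\norm{r^k}^2\le\frac{96\,(V^0-\inf\varphi)}{\lambda\gamma N}.
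\]
\item The sequences $(x_i^k)_k$, $i=1,2,3$, have the same cluster points. Each of them satisfies $0\in\hat\partial\varphi(x^*)$ and hence is critical.
\item If $(z^k)_k$ is bounded, then $V^k\to\varphi(x^*)$ and $\sum_if_i(x_i^k)\to\varphi(x^*)$ for every such cluster point $x^*$.
\item If $(z^k)_k$ is bounded and the functions $h_i,q_i,\psi$ are definable, then $\sum_k\norm{r^k}<\infty$, and the sequences $(x_i^k)_k$ converge to one critical point.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Sum the inequality of Theorem~\ref{T1}, and use Proposition~\ref{Plow} and $\Delta x_i=O(R)$.

(ii) The cluster points agree by (i). Let $\hat x^k\to x^*$ along a subsequence. By Proposition~\ref{Plow}, $\hat s^k\to-\nabla q(x^*)$ along it. For $F:=\varphi-q$, relations \eqref{optpsi} and \eqref{delta} give
\begin{equation}\label{Fineq}
F(x)\ge F(\hat x^k)+\ip{\hat s^k}{x-\hat x^k}-\gamma^{-1}\norm{x-\hat x^k}^2\qquad(x\in\R^d).
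\end{equation}
Since $F$ is proper and lsc, passing to the limit shows that $F(x^*)$ is finite and $-\nabla q(x^*)\in\hat\partial F(x^*)$.

(iii) Take $x=x^*$ in \eqref{Fineq}. This shows $F(\hat x^k)\to F(x^*)$ along the subsequence. The two lsc summands $H$ and $\psi$ of $F$ therefore converge separately to their values at $x^*$. As $(z^k)_k$ is bounded, so are all $x_i^k$ and $g_i^k$. The subgradient inequality and lower semicontinuity then give $h_i((x_i^k)')\to h_i((x^*)')$. Thus $\Lambda^k$ and $\Psi^k$ tend to $H((x^*)')$, and $V^k$ and $\sum_if_i(x_i^k)$ tend to $\varphi(x^*)$, along the subsequence. Since $(V^k)_k$ is monotone, this limit is the same for every convergent subsequence, and (iii) follows.

(iv) We follow the scheme of \cite{ABS,BST}. For $\xi=(z,y)\in\R^{2d}\times\R^m$, define $x_1,x_2$ by \eqref{ryu}. Put $x_3'':=y$, and let $x_3'$ solve the third proximal problem with the second block fixed at $y$. That problem is strongly convex, so $x_i,g_i,e,r$ are Lipschitz functions of $\xi$. Relations \eqref{alg} and \eqref{opt}, and hence Proposition~\ref{Ptwo}, remain valid. Formula \eqref{V} now defines a definable function $\mathcal V(\xi)=\psi(y)+G(\xi)$, with $\mathcal V(\xi^k)=V^k$ for $\xi^k:=(z^k,(x_3^k)'')$.

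Apply \eqref{dL} and \eqref{dP} to two points in both orders. Up to a constant multiple of $(\norm r+\norm{\Delta\xi})\norm{\Delta\xi}$, both $\Delta\Lambda$ and $\Delta\Psi$ equal $\ip{s'}{\Delta x_3'}$, and $\Delta(q(x_3))$ equals $\ip e{\Delta x_3}$. Since $s'+e'=-a'/\gamma$, there is $M>0$ such that
\[
|\Delta G-\ip{e''}{\Delta y}|\le M(\norm r+\norm{\Delta\xi})\norm{\Delta\xi}.
\]
So $G$ is locally Lipschitz, and $G_k(\xi):=G(\xi)-\ip{(e^k)''}y$ has Lipschitz modulus at most $M\norm{r^k}$ at $\xi^k$. By \eqref{optpsi} and \eqref{alg},
\[
(0,-(a^k)''/\gamma)\in\partial(\mathcal V-G_k)(\xi^k)\subset\partial\mathcal V(\xi^k)+\partial(-G_k)(\xi^k),
\]
where the inclusion is \cite[Exercise~10.10]{RW}. Hence $\dist(0,\partial\mathcal V(\xi^k))\le(M+1/\gamma)\norm{r^k}$.

By the proof of (iii) and the continuity of $G$, the function $\mathcal V$ equals $V^*:=\lim_kV^k$ on the compact cluster set of $(\xi^k)_k$. If some $V^k$ equals $V^*$, the residuals vanish from then on. Otherwise Lemma~\ref{LKL}, concavity of $\chi$ and Theorem~\ref{T1} give, for large $k$,
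\[
\chi(V^k-V^*)-\chi(V^{k+1}-V^*)\ge\frac{\lambda}{24(1+\gamma M)}\norm{r^k}.
\]
Thus $\sum_k\norm{r^k}<\infty$. It follows that $z^k$ converges, and so do the $x_i^k$.
\end{proof}

\begin{remark}[Boundedness]
If $\varphi$ has bounded level sets, then $\varphi(\hat x^k)\le V^0$ and (i) show that all $x_i^k$ are bounded. If $h_1,h_2$ are also finite-valued, then $g_1^k,g_2^k$ are bounded, and so is $z^k$.
\end{remark}

\section{Applications and examples}\label{S5}

\subsection{Convex functions of linear forms}

The next proof uses the sign-compatible exchange argument of the proximity theorems in \cite{CGST,HS}.

\begin{proposition}\label{Pridge}
Let $J_1,J_2,J_3$ be disjoint finite sets and let
\begin{equation}\label{ridge}
h_i(y)=\sum_{j\in J_i}\theta_j(\ip{\ell_j}y),
\end{equation}
where $\ell_j\in\R^n$, each $\theta_j:\R\to\R\cup\{+\infty\}$ is proper, lsc and convex, and $H$ is proper. Then \eqref{SR} holds for every $\mu>0$, with $\kappa$ depending only on the vectors $\ell_j$. If they are all coordinate vectors, one can take $\kappa=1$.
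\end{proposition}

\begin{proof}
Let $g_i\in\partial h_i(y_i)$. Put $w:=y_3+\mu\sum_ig_i$, $p:=\prox_{\mu H}(w)$ and $r:=(y_3-y_1,y_3-y_2)$. By the subgradient inequalities, $y_3$ minimizes
\begin{equation}\label{shifted}
y\mapsto\sum_ih_i(y+y_i-y_3)+\frac1{2\mu}\norm{y-w}^2 .
\end{equation}
Append to the $\ell_j$ the $n$ coordinate vectors, with the functions $t\mapsto(t-w_l)^2/(2\mu)$. Let $A$ be the matrix with all these rows, and let $\Theta(t):=\sum_j\theta_j(t_j)$. Set $\nu_j:=\ip{\ell_j}{y_i-y_3}$ for $j\in J_i$, and $\nu_j:=0$ for the appended rows, so that $\norm\nu\le\norm A\norm r$. Then $p$ and $y_3$ are the unique minimizers of $\Theta(Ay)$ and $\Theta(Ay+\nu)$, respectively.

Let $\eta:=A(y_3-p)+\nu$. Let $\mathcal O$ be the cone of vectors $t$ with $t_j\ge0$, $t_j\le0$ or $t_j=0$ according as $\eta_j$ is positive, negative or zero. We claim that $A\zeta\in\mathcal O$ forces $\zeta=0$. After scaling $\zeta$, each $(A\zeta)_j$ lies between $0$ and $\eta_j$. Convexity of each $\theta_j$ then gives
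\[
\Theta(A(p+\zeta))+\Theta(A(y_3-\zeta)+\nu)\le\Theta(Ap)+\Theta(Ay_3+\nu),
\]
and the claim follows from the uniqueness of the minimizers.

By compactness of the unit sphere, there is $\beta>0$ with $\dist(A\zeta,\mathcal O)\ge\beta\norm\zeta$ for all $\zeta$. There are finitely many sign patterns, so $\beta$ can be chosen to depend only on $A$. Taking $\zeta=y_3-p$ and using $\eta\in\mathcal O$ gives $\beta\norm{y_3-p}\le\norm\nu\le\norm A\norm r$.

For coordinate vectors the problem separates, so we may assume $n=1$. If $|y_3-p|>\max_j|\nu_j|$, then $\zeta=y_3-p$ contradicts the claim. Hence $|y_3-p|\le\norm r$.
\end{proof}

Choosing $\mu$ large in \eqref{step} gives the following.

\begin{corollary}\label{Cridge}
Suppose that Assumption~\ref{A}(a),(b) holds with $h_i$ of the form \eqref{ridge}, and let $\lambda\in(0,1)$. Then all conclusions of Theorem~\ref{T2} hold for
\[
0<\gamma\le\frac{c\,\lambda^2(1-\lambda)}{\kappa^2L},
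\]
where $\kappa$ depends only on the $\ell_j$.
\end{corollary}

No constraint qualification is needed, and the bound involves no property of the $\theta_j$. The class includes losses $\norm{Ay-\bar y}_p^p$ with $p\ge1$, hinge losses, entropies, logarithmic barriers, linear constraints and anisotropic total variation. It also includes the minimax concave penalty, which is $|t|$ plus a smooth function. These may occur in all three terms, while $x''$ carries, for instance, a rank constraint.

\subsection{A local form of the sum rule}

Let $m=0$, and let $\Gamma$ be the set of families $(y_i,g_i)_{i=1}^3$ with $g_i\in\partial h_i(y_i)$. For such a family put $r:=(y_3-y_1,y_3-y_2)$ and $s:=\sum_ig_i$. Call it \emph{stationary} if $r=0$ and $s+\nabla q(y_3)=0$.

\begin{corollary}\label{Clocal}
Suppose that Assumption~\ref{A}(a),(b) holds with $m=0$, that $h_1,h_2$ are $M$-Lipschitz, and that $\dom h_3$ is bounded. Suppose that each stationary family has a neighborhood in $\Gamma$ on which, for some $\kappa_0$,
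\begin{equation}\label{local}
\dist\big((y_3,s),\gph\partial H\big)\le\kappa_0\norm r .
\end{equation}
Then for each $\lambda\in(0,1)$ there is $\bar\gamma>0$ such that the conclusions of Theorem~\ref{T2} hold for all $\gamma\le\bar\gamma$ and all starting points.
\end{corollary}

\begin{proof}
There are $\tau,\kappa_0>0$ such that \eqref{local} holds whenever $\norm r\le\tau$ and $\norm{s+\sum_i\nabla q_i(y_i)}\le\tau$. Otherwise the counterexamples for $\tau=1/j$ and $\kappa_0=j$ would form a bounded sequence in the closed set $\Gamma$ and accumulate at a stationary family.

For $m=0$, Sections~\ref{S3} and \ref{S4} use \eqref{SR} only for families that come from steps. Take $\mu=N\gamma\le1$ with $N\ge1$, and consider a step.

If $\norm r\le\gamma\tau$, then \eqref{local} applies by \eqref{alg}. Let $(\bar y,\bar s)\in\gph\partial H$ be a nearest point. Since $\bar y=\prox_{\mu H}(\bar y+\mu\bar s)$, nonexpansiveness gives $\norm{x_3-p}\le3\kappa_0\norm r$.

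If $\norm r>\gamma\tau$, compare \eqref{shifted} with the objective defining $p$. Both are $1/\mu$-strongly convex, and they differ by at most $2M\norm r$ on $\dom h_3$. Hence
\[
\norm{x_3-p}^2\le4\mu M\norm r\le(4MN/\tau)\norm r^2 .
\]
Thus \eqref{SR} holds for all steps with $\kappa=\max\{1,3\kappa_0,2\sqrt{MN/\tau}\}$. Fix $N$ so large that $\kappa/N\le c\lambda^2(1-\lambda)$. Then \eqref{step} holds for all small $\gamma$.
\end{proof}

\begin{remark}[Comparison with subtransversality]
The three-term analogue of the hypothesis in \cite{LYCM} bounds the distance from a family to $\Gamma\cap\{r=0\}$ by a multiple of $\norm r$, near stationary families. This implies \eqref{local}, but the converse is false. Take $h_1=h_3=|\cdot|^{3/2}$, $h_2=0$ and $q=0$ on $\R$. The family with $y_1=t$ and $y_2=y_3=-t$ is at distance of order $\sqrt t$ from $\Gamma\cap\{r=0\}$, whereas \eqref{SR} holds with $\kappa=1$. We note that \cite{LYCM} also allows nonconvex prox-regular constraints on the variables of the other nonsmooth term, which Assumption~\ref{A} does not.
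\end{remark}

\subsection{Sharpness of the parameters}

\noindent\textbf{The order $1/(\kappa^2L)$ cannot be improved.}
In $\R^2$, let $h_1$ and $h_3$ be the indicators of two lines through the origin at an angle $\vartheta\in(0,\pi/4)$. Let $h_2=q_1=q_2=0$ and $q_3=-\frac L2\norm\cdot^2$. Then \eqref{SR} holds for all $\mu$ with $\kappa=1/\sin\vartheta$. For $\gamma L<1$, each iteration multiplies $z_1$ by $(1-\frac\lambda2)I+\frac\lambda2R_3R_1$, where $R_i:=2\prox_{\gamma f_i}-I$. The matrix $R_3R_1$ has determinant $\frac{1+\gamma L}{1-\gamma L}$ and trace $\frac{2\cos2\vartheta}{1-\gamma L}$. The iteration matrix therefore has determinant
\[
1+\frac{\lambda}{1-\gamma L}\big(\gamma L-(2-\lambda)\sin^2\vartheta\big).
\]
This exceeds $1$ when $2/\kappa^2\le\gamma L<1$, and then some sequence diverges.

\medskip
\noindent\textbf{The restriction $\lambda<1$ is needed.}
Let $f_1=f_2$ be the indicator of $\{0\}$ and let $f_3=0$. Then $x_1^k=x_2^k=0$ and $x_3^{k+1}=(1-2\lambda)x_3^k$. So the range $\lambda\in(0,2)$ of \cite{AA} does not extend to nonsmooth terms.

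\medskip
\noindent\textbf{An arbitrary $\psi$ cannot share variables with $h_1,h_2$.}
Let $f_1=2|\cdot|$, $f_2=0$ and $f_3=-|\cdot|$ on $\R$. Then $|x_3|\ge\gamma$ at every step. If $x_1x_3>0$, \eqref{alg} gives $|a|=\gamma$. Otherwise $|a|\ge|x_3|\ge\gamma$. Thus $r^k\not\to0$ for every stepsize and every starting point.

\section{Necessity of the sum rule}\label{S6}

Let $m=0$. Fix finite convex functions $h_1,h_2$ and a proper lsc convex function $h_3$ on $\R^d$. For $v=(v_1,v_2)\in\R^{2d}$, put
\[
h^v:=\big(h_1(\cdot+v_1),\ h_2(\cdot+v_2),\ h_3\big),
\]
and let $H_v$ be the sum of these three functions. For $\varepsilon_0\in(0,1/8]$, an \emph{$\varepsilon_0$-instance} consists of a shift $v$, an $L$-smooth function $q$ and a stepsize $\gamma>0$ with $\gamma(1+L)\le\varepsilon_0$. Its iteration map $T:z^k\mapsto z^{k+1}$ is given by \eqref{ryu} with $f_1=h_1^v$, $f_2=h_2^v$ and $f_3=h_3+q$. This map is single-valued and Lipschitz. We say that the sum rule holds \emph{uniformly} if all $h^v$ satisfy it with the same $\mu,\kappa$.

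\begin{proposition}\label{Punstable}
Let $\lambda\in(0,1)$, and suppose that the sum rule does not hold uniformly. For every $\varepsilon_0$ there is an $\varepsilon_0$-instance such that
\begin{enumerate}[label=(\roman*)]
\item $T$ has exactly one fixed point $z^*$, and all its orbits are bounded;
\item $T$ is differentiable at $z^*$, and $DT(z^*)$ has a real eigenvalue larger than $1$;
\item $T$ is $C^1$ near $z^*$ if the $h_i$ are definable.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a point of large sensitivity.}
Let $\Phi(v,x):=H_v(x)$ and
\[
W(v,w):=\min_x\{\Phi(v,x)+\tfrac12\norm{x-w}^2\}.
\]
This function is finite and convex, with conjugate $W^*(g,s)=\Phi^*(g,s)+\frac12\norm s^2$. Hence $(g,s)\in\partial W(v,w)$ if and only if $(g,s)\in\partial\Phi(v,x)$ for $x=w-s$, that is,
\begin{equation}\label{dW}
g_1\in\partial h_1(x+v_1),\qquad g_2\in\partial h_2(x+v_2),\qquad s-g_1-g_2\in\partial h_3(x).
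\end{equation}
In that case $x=\prox_{H_v}(w)$ and $s=\nabla_wW(v,w)$. The map $\nabla_wW$ is continuous, and it is $1$-Lipschitz in $w$.

If $g_i\in\partial h_i^v(y_i)$ and $w=y_3+\sum_ig_i$, then $y_3=\prox_{H_{v-r}}(w)$ for $r=(y_3-y_1,y_3-y_2)$. So if $\nabla_wW$ were Lipschitz in $v$, uniformly in $w$, the sum rule would hold uniformly with $\mu=1$. Hence it is not.

The singular part of the Hessian measure of $W$ is positive semidefinite and has zero $ww$-block. Its $vw$-block is therefore zero too. Consequently the density $W_{vw}$ is not essentially bounded. We can thus choose a point $(\bar v,\bar w)$ at which the expansion of Lemma~\ref{LAlex} holds and $B:=W_{vw}$ satisfies
\[
\beta:=\norm B\ge615/\varepsilon_0 .
\]
For definable data, choose it so that $W$ is $C^2$ nearby. Put $(\bar g,\bar s):=\nabla W(\bar v,\bar w)$ and $\bar x:=\bar w-\bar s$.

A pair $(\dot v,\dot w)$ determines a \emph{tangent vector} $(\dot v,\dot x,\dot g,\dot s)$ through
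\[
(\dot g,\dot s)=\nabla^2W(\bar v,\bar w)(\dot v,\dot w),\qquad\dot x=\dot w-\dot s .
\]
For two tangent vectors, the second marked by tildes, consider the bilinear form $\ip{\dot g}{\tilde v}+\ip{\dot s}{\tilde x}$. It is symmetric because $\nabla^2W$ is. It is positive semidefinite because $\partial\Phi$ is monotone.

\emph{Step 2: a candidate eigenvector.}
Define $Ex:=(x,0)$ and $Sv:=(v_1,v_2-v_1)$, so that $\norm S\le2$ and $\ip{Sv}v\ge0$. To a tangent vector associate
\[
\dot z:=E\dot x+S\dot v+\gamma\dot g .
\]
We claim that there are $\gamma\in(0,10/\beta]$, $\sigma\in(0,1/(10\beta)]$ and a tangent vector with
\begin{equation}\label{eig}
\dot v=-\sigma\dot z,\qquad\tfrac12\gamma\beta\le\norm{\dot z}\le2\gamma\beta,\qquad\tfrac1{20}\gamma\beta\le\norm{\dot x}\le\tfrac18\gamma\beta .
\end{equation}
Let $\dot w$ be a unit vector with $B^\top B\dot w=\beta^2\dot w$, and put $\xi:=(I-W_{ww})\dot w$. Then $\norm\xi\le1$. The equation $\dot v=-\sigma\dot z$ amounts to
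\[
\big(I+\sigma(S-EB^\top+\gamma W_{vv})\big)\dot z=E\xi+\gamma B\dot w,
\]
and it gives $\dot x=\xi+\sigma B^\top\dot z$.

If $\xi\ne0$, take $\gamma=10\norm\xi/\beta$. As $\sigma\downarrow0$, $\norm{\dot x}$ tends to $\gamma\beta/10$, and $\norm{\dot z}$ tends to a number between $0.9\gamma\beta$ and $1.1\gamma\beta$. So \eqref{eig} holds for small $\sigma$.

If $\xi=0$, take $\sigma=1/(10\beta)$ and $\gamma\le10/\beta$ with $\gamma\norm{W_{vv}}\le1$. The matrix above is then within $1/7$ of $I$, so $\norm{\dot z-\gamma B\dot w}\le\gamma\beta/6$. Hence $\gamma\beta/12\le\norm{\dot x}\le7\gamma\beta/60$, and \eqref{eig} holds again.

\emph{Step 3: the smooth term.}
Fix this tangent vector. Let $Q$ be the symmetric matrix determined by
\begin{equation}\label{Q}
\gamma(\dot s+Q\dot x)=\dot v_1,\qquad\gamma\ip{Qy}y=3\sigma\norm y^2\quad\text{for }y\perp\dot x .
\end{equation}
By \eqref{eig}, $\norm{\dot v}\le\gamma/5$ and $\norm{\dot s}\le1+\norm{\dot x}\le9/4$, so $\norm{Q\dot x}\le3$. Thus
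\[
\norm Q\le\frac{2\norm{Q\dot x}}{\norm{\dot x}}+\frac{3\sigma}\gamma\le\rho:=\frac{121}{\gamma\beta}.
\]
We show that there is $c_0>0$ such that
\begin{equation}\label{pos}
\ip{\tilde s+Q\tilde x}{\tilde x}\ge c_0\norm{\tilde x}^2\qquad\text{for all tangent vectors with }\tilde v=0 .
\end{equation}
Write $\tilde x=\tau\dot x+y$ with $y\perp\dot x$. Apply the semidefinite form of Step 1 to the second tangent vector minus $\tau$ times the first. This gives
\[
\ip{\tilde s}{\tilde x}\ge2\tau\ip{\dot s}{\tilde x}-\tau^2\big(\ip{\dot g}{\dot v}+\ip{\dot s}{\dot x}\big).
\]
Together with \eqref{Q}, we obtain
\[
\gamma\ip{\tilde s+Q\tilde x}{\tilde x}\ge\tau^2\ip{\dot v}{E\dot x-\gamma\dot g}+2\tau\ip{\dot v_1}y+3\sigma\norm y^2 .
\]
Since $\norm{\dot x}\le\norm{\dot z}/4$,
\[
\ip{\dot v}{E\dot x-\gamma\dot g}=\ip{\dot v}{2E\dot x-\dot z+S\dot v}\ge\tfrac\sigma2\norm{\dot z}^2 .
\]
The previous right-hand side is thus at least $\sigma(X^2/2-2XY+3Y^2)$, where $X=|\tau|\norm{\dot z}$ and $Y=\norm y$. This form is positive definite, which proves \eqref{pos}.

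For a small $\eta>0$, define
\[
q(x):=-\ip{\bar s}x+\tfrac12\ip{Q(x-\bar x)}{x-\bar x}+2\rho\dist^2(x-\bar x,\eta\mathbb B).
\]
This function is $L$-smooth with $L=5\rho$, so $\gamma(1+L)\le615/\beta\le\varepsilon_0$. Our instance is $(\bar v,q,\gamma)$. With $y=x-\bar x$, we have
\begin{equation}\label{radial}
\ip{\nabla q(x)+\bar s}y\ge\ip{Qy}y\ \text{ for all }y,\qquad\ip{\nabla q(x)+\bar s}y\ge\rho\norm y^2\ \text{ if }\norm y\ge2\eta .
\end{equation}
Write $g=(g_1,g_2)$. By \eqref{alg} and \eqref{dW}, the steps of this instance are characterized by
\begin{equation}\label{sys}
(g,s)\in\partial W(\bar v-r,\ x_3+s),\qquad z=Ex_3-Sr+\gamma g,\qquad\gamma(s+\nabla q(x_3))+a=0 .
\end{equation}
In particular, $z^*:=E\bar x+\gamma\bar g$ is a fixed point.

\emph{Step 4: proof of (i).}
At any fixed point, $r=0$ and $s=-\nabla q(x_3)$. Put $y:=x_3-\bar x$. Monotonicity gives $\ip{s-\bar s}y\ge0$, so \eqref{radial} yields
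\[
\norm y<2\eta,\qquad\ip{s-\bar s+Qy}y\le0 .
\]
Also $\norm{s-\bar s}\le L\norm y$. By Lemma~\ref{LAlex}, $(y,s-\bar s)$ is within $o(\norm y)$ of the components $(\tilde x,\tilde s)$ of a tangent vector with $\tilde v=0$, and the remainder bound does not depend on $\eta$. For small $\eta$, \eqref{pos} forces $y=0$. Then $s=\bar s$ and $g=\bar g$, so the fixed point is $z^*$.

For any $z$, Lemma~\ref{Lryu} and \eqref{radial} give
\[
\norm{Tz-z^*}^2\le\norm{z-z^*}^2-\lambda(1-\lambda)\norm r^2-2\lambda\gamma\rho\big(\norm{x_3-\bar x}^2-8\eta^2\big).
\]
So the distance to $z^*$ can increase only when $(r,x_3)$ lies in a fixed bounded set. Then $z$ and $Tz$ also lie in a fixed bounded set, because $\partial h_1,\partial h_2$ are bounded on bounded sets. Hence every orbit is bounded.

\emph{Step 5: proof of (ii) and (iii).}
Add a vector $t\in\R^d$ to the argument of the third proximal mapping. This replaces the last $0$ in \eqref{sys} by $t$, and the solution is Lipschitz in $(z,t)$. Define a linear map on $\R^{3d}$ by
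\[
\mathcal M(\tilde v,\tilde w):=\big(E\tilde x+S\tilde v+\gamma\tilde g,\ \gamma(\tilde s+Q\tilde x)-\tilde v_1\big).
\]
Lemma~\ref{LAlex} and \eqref{sys} give
\[
\mathcal M(-r,\ x_3+s-\bar w)=(z-z^*,t)+o\big(\norm{(z-z^*,t)}\big).
\]
Hence $\mathcal M$ is onto, and so it is invertible. Taking $t=0$ shows that $r$, and with it $T$, is differentiable at $z^*$. By \eqref{Q}, $\mathcal M(\dot v,\dot w)=(\dot z,0)$, so
\[
DT(z^*)\dot z=\dot z-\lambda\dot v=(1+\lambda\sigma)\dot z .
\]
If $W$ is $C^2$ near $(\bar v,\bar w)$, the inverse function theorem shows that $T$ is $C^1$ near $z^*$.
\end{proof}

\begin{theorem}[The sum rule is exact]\label{T3}
Let $\lambda\in(0,1)$, and consider the following statements.
\begin{enumerate}[label=(\alph*)]
\item The sum rule holds uniformly.
\item For some $\varepsilon_0$, every $\varepsilon_0$-instance has a continuous function $V:\R^{2d}\to\R$ with $V(Tz)<V(z)$ whenever $Tz\ne z$.
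\item For some $\varepsilon_0$, every bounded orbit of every $\varepsilon_0$-instance satisfies $r^k\to0$.
\end{enumerate}
Then (a) and (b) are equivalent, and they imply (c). If the $h_i$ are definable and $\lambda<1/2$, all three are equivalent.
\end{theorem}

\begin{proof}
For $m=0$, the envelope \eqref{V} is a continuous function of $z$, and the proof of Theorem~\ref{T1} does not use a lower bound on $\varphi$. So (a) implies (b). Under (b), every cluster point $\bar z$ of an orbit satisfies $V(T\bar z)=V(\bar z)$ and hence is fixed. This gives (c).

Now suppose that (a) fails, and that (b) or (c) holds with some $\varepsilon_0$, which we are free to decrease. Take the instance of Proposition~\ref{Punstable}. Its orbits are bounded and their cluster points are fixed, so they all converge to $z^*$.

Split $\R^{2d}=X_1\oplus X_2$ into invariant subspaces of $DT(z^*)$, where $X_1$ corresponds to the eigenvalues of largest modulus. In suitable norms $|\cdot|$, the derivative stretches $X_1$ by at least $\theta_1$ and $X_2$ by at most $\theta_2$, with $\theta_1>\max\{1,\theta_2\}$. Let $\mathcal K:=\{\xi_1+\xi_2:\xi_j\in X_j,\ |\xi_2|\le|\xi_1|\}$. By differentiability, there are $\theta>1$ and a closed ball $\mathcal N$ around $z^*$ such that, for $z\in\mathcal N$ and $\tilde z=z^*$,
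\begin{equation}\label{cone}
z-\tilde z\in\mathcal K\quad\Longrightarrow\quad Tz-T\tilde z\in\mathcal K\ \text{ and }\ |(Tz-T\tilde z)_{X_1}|\ge\theta\,|(z-\tilde z)_{X_1}| .
\end{equation}
If $T$ is $C^1$ near $z^*$, we can choose $\mathcal N$ so that \eqref{cone} holds for all $z,\tilde z\in\mathcal N$.

Suppose (b) holds. Since all orbits converge to $z^*$, we have $V(z)>V(z^*)$ for $z\ne z^*$. By \eqref{cone}, there are orbits that start arbitrarily near $z^*$ and leave $\mathcal N$. They meet the compact set $T(\mathcal N)\setminus\operatorname{int}\mathcal N$, on which $\min V>V(z^*)$. This is impossible, because $V$ is continuous at $z^*$ and does not increase along orbits.

Suppose instead that (c) holds, the data are definable and $\lambda<1/2$. By Lemma~\ref{Lryu}, the map $T_1:z\mapsto z+r$ has Lipschitz constant at most $1+O(\gamma L)$. For small $\varepsilon_0$, the map $\frac\lambda{1-\lambda}T_1$ is therefore a contraction, and $T=(1-\lambda)I+\lambda T_1$ is a homeomorphism of $\R^{2d}$. Let $Z$ be the closed set of points whose orbits stay in $\mathcal N$. By \eqref{cone}, no two distinct points of $Z$ differ by a vector in $X_1$, so $Z$ is nowhere dense. But all orbits converge to $z^*$, so $\R^{2d}=\bigcup_kT^{-k}(Z)$. This contradicts Baire's theorem.
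\end{proof}

\begin{remark}[Functions of two linear forms]
In $\R^2$, let $h_1(\xi_1,\xi_2)=|\xi_2-1|$, let $h_2=0$, and let $h_3$ be the indicator of $\mathbb B$. Take
\[
y_2=y_3=g_3=(\sin t,\cos t),\qquad y_1=(\sin t,1),\qquad g_1=(0,1),\qquad g_2=0 .
\]
The proximal point in \eqref{SR} is the projection of $(1+\mu)y_3+(0,2\mu)$ onto $\mathbb B$. As $t\downarrow0$, its distance from $y_3$ is asymptotic to $2\mu t/(1+3\mu)$, while $\norm{y_3-y_1}\sim t^2/2$. So the sum rule fails for every $\mu$. By Theorem~\ref{T3}, Corollary~\ref{Cridge} does not extend to convex functions of two linear forms.
\end{remark}

\section{Conclusion}\label{S7}

The smoothness assumption in the nonconvex analysis of Ryu's method can be replaced by the Lipschitzian sum rule, with no change to the method. Theorem~\ref{T3} shows that no other continuous merit function can work under a weaker hypothesis, as long as the guarantee is to be uniform over translations and smooth perturbations. For a single problem the rule need not be necessary, as convex problems show. We have not optimized the constant $c$ or the dependence on $\lambda$ in \eqref{step}. We also do not know whether (c) implies (a) in Theorem~\ref{T3} without definability, or for $\lambda\ge1/2$.

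\end{document}
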